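# Persistence of Distributional Dynamics with Few Cross-Sectional or Intra-Period Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many observations per period are needed to estimate the dominant root $\rho$ of a functional autoregression of densities. The densities are bounded and have some positive smoothness, the innovations are i.i.d., and $\rho\in(0,1)$ is simple and separated from the other roots. Under a bound on $\|Q^{-1/2}A\|$, where $A$ and $Q$ are the autoregressive and variance operators, the minimax rate with $T$ periods and $N\ge1$ observations in each is
$$T^{-1/2}\left(1+\frac{\ln T}{\ln 2N}\right)^{\log_2(1/\rho)}.$$
One observation per period therefore gives the parametric rate up to a power of $\ln T$. The parametric rate itself is attainable if and only if $N$ grows at least as fast as some positive power of $T$. We also obtain the rate under a bound on $\|Q^{-\alpha}A\|$ for every $\alpha\in[1/2,1]$. For $\alpha<1$, we find the exact Hölder exponent with which a fixed number of autocovariances determine $\rho$.

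*JEL classification codes:* C13, C14, C22

*Key words and phrases:* functional autoregression, time-varying density, dominant root, sampling error, minimax lower bound

## 1 Introduction

A basic question about a time series of distributions is how long a disturbance lasts. When the densities follow a functional autoregression (FAR), the answer is given by the dominant root $\rho$ of the autoregressive operator $A$. It is the rate at which impulse responses die out and long-horizon forecasts return to the mean. The densities, however, are never observed. We have $N$ observations from each of $T$ periods, and would like to know how large $N$ must be before this ceases to matter.

Hu, Park and Qian (2025), henceforth HPQ, develop the FAR model for densities estimated from cross-sectional or intra-period data. Their Theorem 5 gives a consistent estimator of $A$, and hence of $\rho$. It requires $N$ to exceed $T^{2/r}$ by a logarithmic factor, where $N^{-r}$ is the mean squared error of the density estimator. For their limit theory they add the condition $\|Q^{-1/2}A\|<\infty$ of Mas (2007), where $Q$ is the variance operator.

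We find how far the requirement on $N$ can be lowered when the object of interest is $\rho$. We keep the i.i.d. innovations of HPQ and bound $\|Q^{-1/2}A\|$. We also assume that the densities on $[0,1]$ are bounded and mildly smooth, and that $\rho$ is positive, simple and separated from the other roots. The minimax rate is then the one in the abstract, up to constants and uniformly in $N$. For example, with $\rho=1/2$ and one observation per period it is $T^{-1/2}\ln T$. Any polynomial growth of $N$ restores the rate $T^{-1/2}$, and no slower growth does.

The exponent comes from a trade-off between lags and precision. Sampling error conceals the directions in which the densities vary little, yet these directions may carry feedback that moves $\rho$. Each additional lag of the autocovariance function squares the size of the feedback that can remain concealed, and multiplies the statistical error by $1/\rho$. The best choice is about $\log_2(1+\ln T/\ln 2N)$ lags, although the autoregression is of first order.

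For fully observed curves, the FAR model is studied by Bosq (2000), Mas (2007) and Caponera and Panaretos (2022), among others, and Mas and Roche (2026) obtain minimax rates for prediction. For Markov processes with observed states, Christensen (2017) estimates a principal eigenvalue by sieves. Kostic, Lounici, Novelli and Pontil (2023) bound eigenvalue errors for self-adjoint Koopman operators.

The cost of observing independent curves at finitely many points is determined by Cai and Yuan (2011) for the mean and by Yan and Yao (2026) for functional regression. In those problems sparse sampling costs a power of the sample size, and the cost vanishes at a particular polynomial threshold. To our knowledge, no minimax rate has been published for a root of a FAR observed through samples.

Several of our tools are borrowed. Bathia, Yao and Ziegelmann (2010) and Chen, Guo and Qiao (2022) remove measurement error by using autocovariances at nonzero lags. Our estimator is a two-sided Rayleigh quotient (see Parlett, 1974), computed with sample splitting as in Chernozhukov et al. (2018). Its instruments come from a variant of iterated Tikhonov regularization (Hanke and Groetsch, 1998). The lower bound uses Le Cam's two-point method (Tsybakov, 2009, Chapter 2).

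Section 2 describes the model, and Section 3 constructs an estimator attaining the rate. Section 4 shows that the rate cannot be improved and examines the role of the number of lags. Section 5 concludes. The proofs are in the Appendix.

## 2 The Model and Preliminaries

### 2.1 The Model

Let $(f_t)$ be a stationary sequence of random densities on $[0,1]$. The demeaned densities $w_t=f_t-\mathbb Ef_t$ belong to $H=\{v\in L^2[0,1]:\int v=0\}$ and satisfy
$$w_t=Aw_{t-1}+\varepsilon_t .$$
We write $(u\otimes v)x=\langle v,x\rangle u$ and
$$Q=\mathbb E(w_t\otimes w_t),\qquad \Gamma(k)=\mathbb E(w_{t+k}\otimes w_t)=A^kQ .$$
Let $\Pi_J$ be the orthogonal projection on the functions that are constant on each of $J$ equal subintervals. Fix constants $\alpha\in[1/2,1]$, $s\in(0,1]$, $0<\gamma<\rho_-<\rho_+<1$ and $M\ge1$.

**Assumption 1.** The process satisfies the following conditions.

(a) $(\varepsilon_t)$ is i.i.d. with mean zero, $w_t=\sum_{k\ge0}A^k\varepsilon_{t-k}$, and $f_t\le M$ a.s.

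(b) $\mathbb E\|w_t-\Pi_Jw_t\|^2\le M^2J^{-2s}$ for all $J$.

(c) There are $\rho\in[\rho_-,\rho_+]$ and $\phi,\psi\in H$ with $A\phi=\rho\phi$, $A^*\psi=\rho\psi$, $\|\phi\|=\langle\psi,\phi\rangle=1$ and $\|\psi\|\le M$. With $\Theta=\phi\otimes\psi$, we have $\|A^k(I-\Theta)\|\le M\gamma^k$ for all $k\ge0$.

(d) $A=Q^\alpha B$ for some operator $B$ with $\|B\|\le M$.

We denote the class of these processes by $\mathcal P_\alpha$. Part (b) allows densities in a Hölder ball of any positive order. Part (c) says that $\rho$ is simple and that the other roots have modulus at most $\gamma$. Part (d) with $\alpha=1/2$ is a uniform version of condition (c) in Lemma 7 of HPQ, and it implies that $A$ is Hilbert–Schmidt. No condition is placed on the gaps between the eigenvalues of $Q$.

We observe $X_{t1},\dots,X_{tN}$ for $t=1,\dots,T$.

**Assumption 2.** Given the path $(f_t)$, the samples from different periods are independent, and the law of the sample from period $t$ depends on the path only through $f_t$. Under this law each $X_{ti}$ has density $f_t$, and
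$$\operatorname{Var}\Big(\frac1N\sum_{i=1}^Ng(X_{ti})\,\Big|\,f_t\Big)\le\frac MN\|g\|^2\qquad\text{for all }g\in H .$$

The inequality holds for conditionally independent cross-sectional observations. With a larger $M$, it also holds for intra-period observations whose maximal correlations are uniformly summable. Under arbitrary dependence within periods, we may keep one observation and set $N=1$.

The feature $\langle\psi,w_t\rangle$ follows a scalar autoregression with coefficient $\rho$. The ARCH example of HPQ is a relation of this kind. HPQ also study the leading progressive and regressive features, which are the first right and left singular vectors of $A$. The following elementary observation explains why we concentrate on $\rho$. Here and below, "$M$ is large" means that $M$ exceeds a constant depending only on $\alpha,\gamma,\rho_-$ and $\rho_+$.

**Lemma 1.** *Let $M$ be large. Neither $A$ nor either of its leading features can be estimated consistently uniformly over $\mathcal P_\alpha$, even if $f_1,\dots,f_T$ are observed.*

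### 2.2 Some Preliminaries

Put $p=1/(1-\alpha)\ge2$ and define
$$r_{N,T}(\rho)=T^{-1/2}\left(1+\frac{\ln T}{\ln2N}\right)^{\theta},\qquad\theta=\frac{\ln(1/\rho)}{\ln p}.\tag{1}$$
For $\alpha=1$ we set $p=\infty$ and $\theta=0$. The letters $c$ and $C$ denote positive constants that may depend on the constants of the class but not on $N$ or $T$.

Assumption 1 implies that $\|w_t\|$, $\|\varepsilon_t\|$ and $\operatorname{tr}Q$ are bounded by $C$, and that $\|A^k\|\le C\rho^k$. Parts (b) and (d) give
$$\|(I-\Pi_J)Q^{1/2}\|+\|(I-\Pi_J)Q\|+\|(I-\Pi_J)A\|\le CJ^{-s}.\tag{2}$$
Part (d) and Hölder's inequality give, for every $v\in H$,
$$\|A^*v\|\le M\|Qv\|^\alpha\|v\|^{1-\alpha},\qquad\|A^*v\|^2\le C\|Qv\|\,\|v\|.\tag{3}$$
Finally, for $\lambda\in[\rho_-,\rho_+]$,
$$\|(I-\Theta)v\|+|\rho-\lambda|\,\|v\|\le C\|(A-\lambda)v\|,\tag{4}$$
and the same is true with $A^*$ and $\Theta^*$. This follows from the identities
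$$(I-\Theta)v=-\sum_{k\ge0}\lambda^{-k-1}A^k(I-\Theta)(A-\lambda)v,\qquad(\rho-\lambda)\Theta v=\Theta(A-\lambda)v .$$

## 3 Estimation

Throughout this section we set
$$J=\lceil T^{1/24}\rceil,\qquad N_*=\min(N,T^{1/12}),\qquad\tau=T^{-1/3},\qquad q=\lceil48/s\rceil,$$
$$m_0=\left\lceil\frac{\ln(1+\ln T/\ln2N_*)}{\ln p}\right\rceil,\qquad m=m_0+q,\qquad K=m+3q+1 .$$
Thus $K=O(\ln\ln T)$ and $T^{-1/2}\rho^{-m}\le Cr_{N,T}(\rho)$. We write $\Pi=\Pi_J$, $H_J=\Pi H$ and
$$|g|_*^2=\langle g,Qg\rangle+\|g\|^2/N_* .$$
Up to a constant, $|g|_*^2$ bounds the variance of the average of $g$ over one period's sample.

### 3.1 Autocovariance Operators

Let $\hat f_t$ be the histogram of period $t$ on the $J$ subintervals, and let $n=\lfloor T/4\rfloor$. Define
$$\hat\Gamma(k)=\frac1n\sum_{t=1}^n\hat f_{t+k}\otimes\hat f_t-\Big(\frac1n\sum_{t=1}^n\hat f_{t+k}\Big)\otimes\Big(\frac1n\sum_{t=1}^n\hat f_t\Big).$$
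Define $\tilde\Gamma(k)$ in the same way with $t=2n+1,\dots,3n$. Let $\mathcal G$ be the $\sigma$-field generated by the innovations and observations up to period $n+K$.

**Lemma 2.** *Under Assumptions 1 and 2, the following hold for large $T$.*

*(a) With probability at least $1-CK/\ln T$,*
$$\|\hat\Gamma(k)-\Pi\Gamma(k)\Pi\|\le JT^{-1/2}\ln T+(M/N)1\{k=0\}\qquad\text{for }0\le k\le K .$$

*(b) For $1\le k\le K$ and $\mathcal G$-measurable $g,h\in H_J$,*
$$\mathbb E\Big[\big|\langle h,(\tilde\Gamma(k)-\Gamma(k))g\rangle\big|\,\Big|\,\mathcal G\Big]\le CT^{-1/2}\|h\|\,|g|_* .$$

The term $M/N$ appears only at lag zero. We therefore use $\hat\Gamma(0)$ only to measure the size of an instrument.

### 3.2 Eigenvectors

If $\phi=Qg$ for some $g$ of moderate norm, then a lag of $\langle g,\hat f_t\rangle$ is a natural instrument for $\rho$. Such a $g$ need not exist when $\alpha<1$. The next lemma shows that several lags together can take its place.

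**Lemma 3.** *Under Assumption 1, for large $T$ there are $g_1,\dots,g_m$ and $h_1,\dots,h_q$ in $H_J$, with $|g_k|_*\le C$ and $\|h_j\|\le C$, such that*
$$\Big\|\phi-\sum_{k=1}^m\rho^{-k}\Gamma(k)g_k\Big\|+\Big\|\psi-\sum_{j=1}^qA^{*j}h_j\Big\|\le CT^{-1/2}.$$

The error is of order $T^{-1/2}$ even though the histograms approximate the densities only to order $J^{-s}$. This is why any $s>0$ suffices. The price is the weight $\rho^{-m}$ on the longest lag.

### 3.3 Dominant Root

For $\lambda\in[\rho_-,\rho_+]$ and $g_1,\dots,g_m,h_1,\dots,h_q\in H_J$, define
$$\hat x_i=\sum_{k=1}^m\lambda^{-k}\hat\Gamma(i+k)g_k,\qquad\hat y_i=\sum_{j=1}^q\hat\Gamma(i+j)^*h_j,\qquad\hat u_i=\sum_{j=1}^q\langle h_j,\hat x_{i+j}\rangle .$$
Let $C_1$ be a sufficiently large constant. We call $(\lambda,g,h)$ *feasible* if, for all $j$ and $k$,
$$\|h_j\|\le C_1,\qquad\langle g_k,\hat\Gamma(0)g_k\rangle+\|g_k\|^2/N_*\le C_1,\tag{5}$$
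and, for $0\le i\le q$,
$$\|\hat x_{i+1}-\lambda\hat x_i\|\le\tau,\qquad\|\hat y_{i+1}-\lambda\hat y_i\|\le\tau,\qquad\hat u_0\ge1/2 .\tag{6}$$

The feasible set is compact and finite dimensional, and we select its lexicographically smallest point. For this point, compute $\tilde u_i$ as $\hat u_i$ but with $\tilde\Gamma$ in place of $\hat\Gamma$. Our estimator is
$$\hat\rho=\tilde u_{2q+1}/\tilde u_{2q}.$$
We put $\hat\rho=\rho_-$ if no point is feasible or the denominator vanishes.

**Theorem 4.** *For every $\epsilon>0$ there are $D$ and $T_0$ such that*
$$\mathbb P\big(|\hat\rho-\rho|>D\,r_{N,T}(\rho)\big)\le\epsilon$$
*for all $T\ge T_0$, all $N\ge1$, all processes in $\mathcal P_\alpha$ and all sampling schemes satisfying Assumption 2.*

Theorem 4 places no restriction on the relative sizes of $N$ and $T$. In particular, it does not require that any individual density be estimated consistently. The estimator uses the constants of the class, and its tuning is chosen to keep the proof short. We make no claim about its finite sample performance.

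## 4 Lower Bounds

### 4.1 A Family of Density Processes

Our examples pass a persistent coordinate through a chain of coordinates with rapidly decreasing variances, and then feed it back. We use bounded innovations to keep the densities nonnegative. See Seo (2026) for the restrictions that such constraints place on linear models.

Let $e_j(x)=\sqrt2\cos((j+1)\pi x)$, $j\ge0$, which is an orthonormal basis of $H$. Let $(\eta_{t,j})$ be i.i.d. with density proportional to $(1-x^2)_+^4$. Take $a\in(0,1]$ and a large constant $\kappa$. From now on $m\ge0$ denotes the length of the chain, with $m=0$ if $\alpha=1$.

Starting from $\sigma_0=S_0=1$, define
$$\sigma_j^2=(a\kappa^{-j}S_{j-1})^p,\qquad S_j=\sigma_j^{2\alpha}S_{j-1},\qquad1\le j\le m .$$
For these $j$, induction gives
$$\frac{\sigma_j^2}{S_j}=a\kappa^{-j},\qquad\sigma_j^{2\alpha}\le\sigma_j\le a\kappa^{-j},\qquad S_j=a^{p^j-1}\kappa^{-c_j},\tag{7}$$
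where $c_j=(p-1)\sum_{i=1}^jip^{j-i}\le2p^j$.

Take $\rho_0\in[\rho_-,\rho_+)$, $0\le\delta\le S_m/\kappa$ and $\beta\in\{0,\rho_0\}$, the term in $\beta$ below being absent if $m=0$. Consider the stationary solution of
$$\begin{aligned}
x_{t,0}&=\rho_0x_{t-1,0}+\delta\Big(\frac{x_{t-1,m}}{S_m}-\beta\frac{x_{t-1,m-1}}{S_{m-1}}\Big)+\eta_{t,0},\\
x_{t,j}&=\sigma_j^{2\alpha}x_{t-1,j-1}+\sigma_j\eta_{t,j},\qquad1\le j\le m .
\end{aligned}\tag{8}$$
Let $x_{t,j}=\kappa^{-j}\eta_{t,j}$ for $j>m$, and put $f_t=1+\nu\sum_{j\ge0}x_{t,j}e_j$.

**Lemma 5.** *Fix $\kappa$ sufficiently large and $\nu>0$ sufficiently small, depending only on $\gamma,\rho_-$ and $\rho_+$. Then $(f_t)$ is a FAR of densities with injective $Q$. Its dominant root $\rho\ge\rho_0$ satisfies*
$$\rho^m(\rho-\rho_0)=\delta(1-\beta\rho).\tag{9}$$
*If $M$ is large and $\rho\le\rho_+$, the process belongs to $\mathcal P_\alpha$.*

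By (9), feedback of size $\delta$ moves the root by an amount of order $\delta\rho^{-m}$. With $a=N^{-1/2}$, the first identity in (7) makes the information in the intermediate coordinates bounded, however long the chain is.

### 4.2 Number of Observations

**Theorem 6.** *Let $M$ be large, let $\rho_0\in[\rho_-,\rho_+)$, and let the observations be conditionally independent given $(f_t)$. There are $c>0$ and $T_0$ with the following property. For all $T\ge T_0$ and $N\ge1$, there are two processes in $\mathcal P_\alpha$ with injective variance operators such that every estimator $\check\rho$ satisfies*
$$\mathbb P\big(|\check\rho-\rho|\ge c\,r_{N,T}(\rho)\big)\ge1/4$$
*under at least one of them. Their dominant roots are $\rho_0$ and $\rho_0+o(1)$.*

Theorems 4 and 6 show that (1) is the minimax rate, and that the exponent $\theta$ is exact near each value of the root. As is usual in minimax theory, the two processes depend on the sample sizes.

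**Corollary 7.** *Let $M$ be large, let the observations be conditionally independent, and let $N=N_T$. For $\alpha\in[1/2,1)$, an estimator with error $O_p(T^{-1/2})$ uniformly over $\mathcal P_\alpha$ exists if and only if*
$$\liminf_{T\to\infty}\frac{\ln N_T}{\ln T}>0 .$$
*For $\alpha=1$ one exists for every sequence $N_T$, including $N_T=1$.*

The logarithmic factor in (1) is thus entirely due to sampling. For bounded $N$, strengthening the condition of HPQ from $\alpha=1/2$ to any $\alpha<1$ lowers the exponent but does not remove the factor.

### 4.3 Number of Lags

The estimator of HPQ is computed from estimates of $\Gamma(0)$ and $\Gamma(1)$. To measure what a fixed number of lags reveals, let $\omega_L(\epsilon)$ be the supremum of $|\rho-\rho'|$ over pairs of processes in $\mathcal P_\alpha$ such that
$$\max_{0\le k\le L}\|\Gamma(k)-\Gamma'(k)\|\le\epsilon .$$

**Theorem 8.** *Let $M$ be large, $\alpha\in[1/2,1)$ and $L\ge1$. For all small $\epsilon>0$,*
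$$c\,\epsilon^{1-(1-\alpha)^L}\le\omega_L(\epsilon)\le C\epsilon^{1-(1-\alpha)^L},$$
*where $c$ and $C$ may depend on $L$.*

For $\alpha=1/2$ the exponents are $1/2,3/4,7/8,\dots$ Theorem 2 of HPQ estimates $\Gamma(0)$ and $\Gamma(1)$ with norm error of order $T^{-1/2}$. An argument that uses only this accuracy cannot guarantee an error for $\rho$ of smaller order than $T^{-1/4}$ over $\mathcal P_{1/2}$. This is a limit on what the norm bounds imply, and it is not a lower bound on the risk of their particular estimator.

## 5 Conclusions

Under Assumptions 1 and 2, we have found the minimax rate for the dominant root of a density autoregression for every number of observations per period. The root can be estimated at nearly the parametric rate from one observation per period, although the operator cannot be estimated uniformly even from the densities themselves. When $\alpha<1$, the remaining logarithmic loss disappears exactly when $N$ grows at least polynomially. We have not addressed adaptation to the constants of the class, limit distributions, or dominant roots that are complex or multiple.

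## Appendix: Mathematical Proofs

**Proof of Lemma 1.** Take $e_j$ and $\eta_{t,j}$ from Section 4.1, and for a small $\nu>0$ let
$$\varepsilon_t=\nu\Big(\eta_{t,0}e_0+\eta_{t,1}e_1+T^{-2}\eta_{t,2}e_2+\sum_{j\ge3}2^{-j}\eta_{t,j}e_j\Big),\qquad\mathbb Ef_t=1 .$$
Compare $A_0=\rho_-e_0\otimes e_0$ with $A_1=A_0+e_1\otimes e_2$. In both cases $f_t$ is positive, bounded and Lipschitz, and $(A(I-\Theta))^2=0$. Also $Q$ is diagonal, with its first two entries bounded away from zero. Hence both processes belong to $\mathcal P_\alpha$.

Given the other coordinates, the two processes differ by a shift of at most $\nu T^{-2}$ in each $\langle e_1,w_t\rangle$. The total variation distance between the laws of $(f_1,\dots,f_T)$ is therefore $O(T^{-1})$. But $\|A_1-A_0\|=1$, and the leading progressive and regressive features are $(e_0,e_0)$ for $A_0$ and $(e_2,e_1)$ for $A_1$. ∎

**Proof of Lemma 2.** We first show that, for nonrandom $g\in H$ and $k\ge0$,
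$$\mathbb E\Big\|\frac1n\sum_{t=1}^nw_{t+k}\langle g,w_t\rangle-\Gamma(k)g\Big\|^2\le\frac Cn\langle g,Qg\rangle .\tag{10}$$
Expand $w_{t+k}=\sum_iA^i\varepsilon_{t+k-i}$ and fix $i$. Write $\langle g,w_t\rangle=z_t^-+z_t^0+z_t^+$, collecting the innovations dated before, at and after $t+k-i$. Each part has mean zero and variance at most $\langle g,Qg\rangle$.

By independence of the innovations, each of the sequences
$$\varepsilon_{t+k-i}z_t^-,\qquad\varepsilon_{t+k-i}z_t^0-\mathbb E(\varepsilon_{t+k-i}z_t^0),\qquad\varepsilon_{t+k-i}z_t^+$$
is orthogonal in $t$. Their second moments are at most $C\langle g,Qg\rangle$. Minkowski's inequality and $\sum_i\|A^i\|\le C$ now give (10). The same expansion gives $\mathbb E\|n^{-1}\sum_tw_t\|^2\le C/n$.

Put $\xi_t=\hat f_t-\Pi f_t$. Given the path $(f_t)$, the $\xi_t$ are independent and centered, their variance operators have norm at most $M/N$, and $\|\xi_t\|^2\le4J$. Sample covariances are invariant to translation, so we may replace $\hat f_t$ by $\Pi w_t+\xi_t$.

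For part (a), summing (10) over an orthonormal basis shows that the error in the average of $w_{t+k}\otimes w_t$ has mean squared Hilbert–Schmidt norm $O(1/T)$. Each of the three remaining averages has conditionally orthogonal terms and mean squared Hilbert–Schmidt norm $O(J^2/T)$. For this we center $\xi_t\otimes\xi_t$ at its conditional mean when $k=0$, and that mean has operator norm at most $M/N$. The product of the sample means has expected norm $O(J/T)$. Markov's inequality and a union bound over $k$ prove (a).

For part (b), let $w_t'$ be obtained from $w_t$ by replacing the innovations dated up to $n+K$ with independent copies. Then $(w_t')$ is independent of $\mathcal G$ and has the law of $(w_t)$. Moreover $\|w_t-w_t'\|\le C\rho_+^{T/5}$ for $t>2n$. Since $\|g\|\le T^{1/24}|g|_*$, this difference is negligible. Thus (10) holds conditionally on $\mathcal G$ for the second subsample, with $|g|_*^2$ on the right, and $\mathbb E(\langle g,w_t\rangle^2\mid\mathcal G)\le C|g|_*^2$.

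For $k\ge1$, each of the sequences
$$\langle h,\xi_{t+k}\rangle\langle g,w_t\rangle,\qquad\langle h,w_{t+k}\rangle\langle g,\xi_t\rangle,\qquad\langle h,\xi_{t+k}\rangle\langle g,\xi_t\rangle$$
is orthogonal given $\mathcal G$, with conditional second moments at most $C\|h\|^2|g|_*^2$. The two sample means have conditional second moments at most $C\|h\|^2/T$ and $C|g|_*^2$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Lemma 3.** Let $a=(2N_*)^{-1/2}$ and $b_0=1$, and define
$$\mu_j=\max\{(ab_{j-1})^p,\,J^{-s/2}\},\qquad b_j=\mu_j^\alpha b_{j-1}.$$
For $\alpha=1$ the first entry of the maximum is zero.

For $\alpha<1$, as long as the first entry is the larger, the identity $1+p\alpha=p$ gives $\mu_j=ab_j=a^{p^j}$. Since $a^{p^{m_0}}\le T^{-1/2}<J^{-s/2}$, the second entry is the larger by step $m_0$. It remains so because $b_j$ is decreasing. In all cases, therefore,
$$b_m\le J^{-s\alpha q/2}\le T^{-1/2}.$$

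Put $C_0=M/\rho_-$ and $c_0=(2C_0)^{-1/\alpha}$. Starting from $d_0=\phi$, define
$$v_j=(Q+c_0\mu_j)^{-1}\rho^{-1}Ad_{j-1},\qquad d_j=\rho^{-1}Ad_{j-1}-Q\Pi v_j .$$
We show by induction that $\|d_j\|\le b_j$. If $\|d_{j-1}\|\le b_{j-1}$, then $\rho^{-1}Ad_{j-1}=Q^\alpha y$ with $\|y\|\le C_0b_{j-1}$. The inequality $x^\alpha/(x+\mu)\le\mu^{\alpha-1}$ for $x\ge0$ gives
$$\|v_j\|\le C_0(c_0\mu_j)^{\alpha-1}b_{j-1}.\tag{11}$$
Now $d_j=c_0\mu_jv_j+Q(I-\Pi)v_j$, and $\|Q(I-\Pi)\|\le c_0\mu_j$ for large $T$ by (2). Hence $\|d_j\|\le2C_0c_0^\alpha b_j=b_j$.

Next we bound $|\Pi v_j|_*$. Since $\mu_j^{1-\alpha}\ge ab_{j-1}$, (11) gives $\|v_j\|\le C\sqrt{N_*}$. It also gives $J^{-s}\|v_j\|\le C$. Because $\alpha\ge1/2$, we have $\|Q^{1/2}v_j\|\le\|Q\|^{\alpha-1/2}\|y\|\le C$. By (2), these bounds imply $|\Pi v_j|_*\le C$.

Iterating the definition of $d_j$ and using $(A/\rho)^m\phi=\phi$, we obtain
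$$\phi=\sum_{j=1}^m(A/\rho)^{m-j}Q\Pi v_j+d_m .$$
Apply $A/\rho$ once more and set $g_k=\Pi v_{m+1-k}$. This gives the approximation of $\phi$.

For $\psi$, let $d_0'=\psi$ and $d_j'=\rho^{-1}A^*(I-\Pi)d_{j-1}'$. Then $\|d_j'\|\le M(CJ^{-s})^j$ by (2), and
$$\psi=\sum_{j=1}^q(A^*/\rho)^j\,\Pi d_{q-j}'+d_q' .$$
Since $q$ is a constant and $J^{-sq}\le T^{-2}$, we may take $h_j=\rho^{-j}\Pi d_{q-j}'$. ∎

**Proof of Theorem 4.** We work on the event in Lemma 2(a), which belongs to $\mathcal G$ and has probability tending to one uniformly. On this event $\|\hat\Gamma(0)-\Pi Q\Pi\|\le C/N_*$. The quadratic form in (5) therefore lies between constant multiples of $|g_k|_*^2$.

For any $(\lambda,g,h)$ satisfying (5), put
$$\bar\phi=\sum_{k=1}^m\lambda^{-k}\Gamma(k)g_k,\qquad\bar\psi=\sum_{j=1}^qA^{*j}h_j,\qquad u_i=\langle\bar\psi,A^i\bar\phi\rangle .$$
Then $\|\bar\psi\|\le C$ and $\|\bar\phi\|\le C\rho_-^{-m}\le(\ln T)^C$. The statistics in (6) satisfy
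$$\|\hat x_i-\Pi A^i\bar\phi\|+\|\hat y_i-\Pi QA^{*i}\bar\psi\|+|\hat u_0-u_0|\le C\rho_-^{-m}\sqrt{N_*}\,JT^{-1/2}\ln T=o(\tau).\tag{12}$$
By Lemma 3 and (12), the point with $\lambda=\rho$ and the $g,h$ of that lemma is feasible if $C_1$ is large. So the feasible set is not empty. From now on $(\lambda,g,h)$ is the selected point.

We first treat $\bar\phi$. Let $v=(A-\lambda)\bar\phi$. By (6) and (12), $\|\Pi A^iv\|\le2\tau$ for $0\le i\le q$. By (2),
$$\|A^{i+1}v\|\le2\tau+CJ^{-s}\|A^iv\|,\qquad0\le i<q .$$
Hence $\|A^qv\|\le C\tau$, and so $\|\Pi A^iv\|\le C\tau$ for every $i\ge0$. It follows that
$$|u_{i+1}-\lambda u_i|=\Big|\sum_j\langle h_j,\Pi A^{i+j}v\rangle\Big|\le C\tau .$$
Since $u_0\ge1/3$ for large $T$, we get $u_q\ge c$ and $u_{2q}\ge c$. In particular $\|A^q\bar\phi\|\ge c$. Applying (4) to $A^q\bar\phi$ gives
$$\|(I-\Theta)A^q\bar\phi\|\le C\tau,\qquad|\lambda-\rho|\le C\tau .\tag{13}$$

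Next we treat $\bar\psi$. Let $z_i=A^{*i}(A^*-\lambda)\bar\psi$. By (2), (6) and (12), $\|Qz_i\|\le2\tau+CJ^{-s}\|z_i\|$ for $0\le i\le q$. We also have $\tau\le J^{-s}T^{-1/6}$ for large $T$. The second inequality in (3) then gives
$$\|z_{i+1}\|\le CJ^{-s/2}\max\{\|z_i\|,T^{-1/6}\}.$$
Since $\|z_0\|\le C$, we conclude that $\|z_q\|\le CT^{-1/6}$.

Because $(A-\rho)\Theta=0$, the two errors multiply:
$$\begin{aligned}|u_{2q+1}-\rho u_{2q}|&=\big|\langle(A^*-\rho)A^{*q}\bar\psi,\,(I-\Theta)A^q\bar\phi\rangle\big|\\&\le C(\|z_q\|+\tau)\tau\le CT^{-1/2}.\end{aligned}\tag{14}$$

Finally, the selected point is $\mathcal G$-measurable, and $\lambda^{-m}\le2\rho^{-m}$ by (13). Lemma 2(b) gives, for $i=2q$ and $i=2q+1$,
$$\mathbb E\big(|\tilde u_i-u_i|\,\big|\,\mathcal G\big)\le CT^{-1/2}\sum_{k=1}^m\lambda^{-k}\le Cr_{N,T}(\rho).$$
The right side tends to zero uniformly. The theorem follows from Markov's inequality, (14), the bound $u_{2q}\ge c$, and the identity $\hat\rho-\rho=(\tilde u_{2q+1}-\rho\tilde u_{2q})/\tilde u_{2q}$. ∎

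**Proof of Lemma 5.** The operator defined by (8) is $A=\rho_0e_0\otimes e_0+E$ with $\|E\|\le3/\kappa$. For large $\kappa$, a Neumann series bounds its resolvent by $C$ on the set
$$\{z:|z|\ge\gamma,\ |z-\rho_0|\ge(\rho_--\gamma)/2\}.$$
The spectral projection $\Theta$ for the disc around $\rho_0$ is within $C/\kappa$ of $e_0\otimes e_0$, so it has rank one. The corresponding root $\rho$ is simple, real and within $3/\kappa$ of $\rho_0$. Cauchy's formula on $|z|=\gamma$ gives $\|A^k(I-\Theta)\|\le C\gamma^k$.

The eigenvector has coordinates proportional to $S_j\rho^{-j}$, $0\le j\le m$. Substitution in the first line of (8) gives (9), and hence $\rho\ge\rho_0$. This verifies Assumption 1(c) when $\rho\le\rho_+$.

Let $R=2/(1-\rho_+)$. For large $\kappa$, the recursion (8) preserves the bounds
$$|x_{t,0}|\le R,\qquad|x_{t,j}|\le2R\sigma_j\quad(1\le j\le m),\tag{15}$$
so the stationary solution satisfies them. For small $\nu$, $f_t$ is then a positive density, with supremum and Lipschitz constant at most $C$. This verifies parts (a) and (b). The innovation variance $\Sigma$ is injective and $Q\ge\Sigma$, so $Q$ is injective.

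For part (d) it suffices to work on the span of $e_0,\dots,e_m$, which reduces $Q$ and $A$ and outside which $A$ vanishes. There $\Sigma$ is a constant multiple of $\operatorname{diag}(\sigma_j^2)$, and (8) shows that $A=\Sigma^\alpha B_0$ with $\|B_0\|\le C$.

Put $U=\Sigma^{2\alpha-1}$ and $V=B_0QB_0^*$. Both are nonnegative with norm at most $C$. From $Q=\Sigma+AQA^*=\Sigma+\Sigma^\alpha V\Sigma^\alpha$ we obtain
$$Q\le C\Sigma,\qquad\Sigma^{\alpha-1}Q=(I+UV)\Sigma^\alpha .$$
The inverse
$$(I+UV)^{-1}=I-UV^{1/2}(I+V^{1/2}UV^{1/2})^{-1}V^{1/2}$$
has norm at most $1+\|U\|\|V\|$.

The Löwner–Heinz inequality states that $0\le F\le G$ implies $F^b\le G^b$ for $0\le b\le1$. Applying it to $\Sigma^{-1}\le CQ^{-1}$ with $b=2(1-\alpha)$, we get
$$\|A^*v\|\le C\|\Sigma^\alpha v\|\le C\|\Sigma^{\alpha-1}Qv\|\le C\|Q^{\alpha-1}Qv\|=C\|Q^\alpha v\| .$$
Thus $\|Q^{-\alpha}A\|\le C$. None of the constants in this proof depends on $a$, $m$, $\delta$ or $M$. ∎

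**Proof of Theorem 6.** Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We need the following fact. If $\eta$ has the innovation density and $Z$ is independent of $\eta$ with $|Z|\le d\le1$, then
$$\mathsf H^2\big(\mathcal L(\eta+Z),\mathcal L(\eta)\big)\le C\big((\mathbb EZ)^2+d^4\big).\tag{16}$$
To prove it, write the density as $g=c\chi^4$, where $\chi(x)=(1-x^2)_+$. The function $\chi$ is 2-Lipschitz, and $|g'|+|g''|\le C\chi^2$. Let $\bar g(x)=\mathbb Eg(x-Z)$. Where $\chi(x)\ge d$, Taylor's formula gives $|\bar g-g|\le C(|\mathbb EZ|+d^2)\chi^2$, and we use $(\sqrt{\bar g}-\sqrt g)^2\le(\bar g-g)^2/g$. Where $\chi(x)<d$, both densities are at most $Cd^4$. Both vanish outside $[-2,2]$, so integration gives (16).

*The two processes.* In (8), take $a=N^{-1/2}$ and $\beta=0$. If $\alpha<1$, let $m$ be the largest chain length for which $S_m\ge T^{-1/4}$. By (7), $\ln(1/S_j)\le Cp^j\ln2N$, so maximality gives
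$$p^m\ge c\,(1+\ln T/\ln2N).$$
Also $m=O(\ln\ln T)$, because $S_1\le1/\kappa$ and $S_j\le S_{j-1}^2$. If $\alpha=1$, take $m=0$.

We compare $\delta=0$ with $\delta=\delta_1=c_*T^{-1/2}$, where $c_*\le1$ will be chosen small. By (9), the roots are $\rho_0$ and $\rho_1=\rho_0+\delta_1\rho_1^{-m}$. Since $\rho_1-\rho_0\le T^{-1/2}(\ln T)^C$, we have $(\rho_1/\rho_0)^m\to1$. For large $T$, both processes therefore belong to $\mathcal P_\alpha$, and
$$\rho_1-\rho_0\ge c\,c_*\,r_{N,T}(\rho_0)\ge c\,c_*\,r_{N,T}(\rho_1).\tag{17}$$
It remains to show that the total variation distance between the two laws of the data is at most $1/2$.

*A common start.* Modify each process by setting $x_{t,0}=0$ for $t\le-T$ and keeping all other equations in (8). The bounds (15) still hold. When driven by the same innovations, the modified and stationary versions differ by at most $C\rho_+^T$ at time zero.

The innovations of the first $m+1$ coordinates have scales $\sigma_j\ge S_m\ge T^{-1/4}$, and their standardized density has an integrable derivative. The laws of the two versions at time one are thus within $C(m+1)T^{1/4}\rho_+^T=o(1)$ in total variation. By the Markov property the same bound holds for the paths from time one, and hence for the data. We may therefore compare the modified processes.

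*A more informative experiment.* For $1\le j\le m$, let $Y_{t,j}$ consist of $N$ signs $Y_{t,j,i}\in\{-1,1\}$. Given the path, all signs are independent, with means $2^jx_{t,j}/(4R)$. By (15) these means lie in $[-1/2,1/2]$.

Replace $x_{t,j}$ by $4R\,2^{-j}Y_{t,j,i}$, $1\le j\le m$, in the formula for $f_t$. For small $\nu$ the result is a density. Draw $X_{ti}$ from it, independently over $t$ and $i$. Averaging over the signs shows that, given the path, the $X_{ti}$ are independent with densities $f_t$. The coordinates $j>m$ are independent noise with the same law under both processes. It is thus enough to compare the laws of $(x_{t,0})$ and $(Y_{t,j})$.

Arrange these variables in blocks
$$W_t=\big(Y^{(t)},\,x_{t+m+1,0}\big),\qquad Y^{(t)}=(Y_{t+1,1},Y_{t+2,2},\dots,Y_{t+m,m}),$$
for $-T-m\le t\le T-1$. There are at most $3T$ blocks, and they contain everything needed for periods $1,\dots,T$.

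Condition on the blocks before $W_t$. They determine $x_{t,0}$ and $x_{t+m,0}$. They are independent of $\eta_{t+m+1,0}$ and of the variables $\eta_j:=\eta_{t+j,j}$, $1\le j\le m$. By (8),
$$x_{t+i,i}=S_i\Big(x_{t,0}+\sum_{j=1}^i\frac{\sigma_j}{S_j}\eta_j\Big),\qquad0\le i\le m .\tag{18}$$
Hence $Y^{(t)}$ has the same conditional law under both processes. The remaining entry of $W_t$ is $\rho_0x_{t+m,0}+\eta_{t+m+1,0}$ under the first process. Under the second it has the additional term
$$Z=\frac{\delta_1}{S_m}x_{t+m,m}=\delta_1\Big(x_{t,0}+\sum_{j=1}^m\frac{\sigma_j}{S_j}\eta_j\Big),\qquad|Z|\le Rc_*T^{-1/4}.$$
Apply (16) conditionally on $Y^{(t)}$ and average. The squared Hellinger distance between the two conditional laws of $W_t$ is at most
$$C\,\mathbb E\big[\mathbb E(Z\mid Y^{(t)})^2\big]+Cc_*^4/T .\tag{19}$$

*Information in the signs.* Fix $j$ and condition also on $(\eta_i)_{i\ne j}$. By (18), replacing $\eta_j$ by zero changes only the means of the signs at levels $i\ge j$. The change at level $i$ is at most
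$$2^i\sigma_jS_i/S_j\le2^j\sigma_j(2/\kappa)^{i-j}.$$
For two signs with means in $[-1/2,1/2]$, the Kullback–Leibler divergence is at most $4/3$ times the squared difference of the means. Mutual information is at most the average divergence from any fixed law. Using the law at $\eta_j=0$, we see that the mutual information between $\eta_j$ and $Y^{(t)}$ is at most $CN4^j\sigma_j^2$.

Since $|\eta_j|\le1$ and $\mathbb E\eta_j=0$, Pinsker's inequality bounds the mean square of the posterior mean of $\eta_j$ by twice this information. Jensen's inequality removes the extra conditioning, and gives
$$\mathbb E\big[\mathbb E(\eta_j\mid Y^{(t)})^2\big]\le CN4^j\sigma_j^2 .$$
By Minkowski's inequality and the first identity in (7),
$$\begin{aligned}\Big(\mathbb E\big[\mathbb E(Z\mid Y^{(t)})^2\big]\Big)^{1/2}&\le\delta_1\Big(R+C\sum_{j=1}^m2^j\sqrt N\,\frac{\sigma_j^2}{S_j}\Big)\\&=\delta_1\Big(R+C\sum_{j=1}^m(2/\kappa)^j\Big)\le C\delta_1 .\end{aligned}$$

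*Conclusion.* The bound (19) is at most $Cc_*^2/T$, uniformly in the earlier blocks. Integrating out the blocks from last to first shows that the Hellinger affinity of the joint laws is at least $(1-Cc_*^2/T)^{3T}$. For small $c_*$, their total variation distance is at most $1/4$. That between the laws of the original data is then at most $1/2$ for large $T$.

Every estimator thus has error at least $(\rho_1-\rho_0)/2$ with probability at least $1/4$ under one of the two processes. The result follows from (17). ∎

**Proof of Corollary 7.** For $\alpha<1$ we have $\theta>0$, and $\sqrt T\,r_{N_T,T}(\rho)$ is bounded exactly when the stated lower limit is positive. If it is positive, apply Theorem 4. Otherwise apply Theorem 6 along a subsequence on which $\ln N_T/\ln T\to0$. For $\alpha=1$ we have $r_{N,T}(\rho)=T^{-1/2}$. ∎

**Proof of Theorem 8.** For the upper bound, take a pair of processes as in the definition of $\omega_L(\epsilon)$, and put $z_k=A^{*k}(A^*-\rho')\psi'$. We have
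$$Qz_k=(\Gamma(k+1)-\rho'\Gamma(k))^*\psi' .$$
The right side vanishes when $\Gamma$ is replaced by $\Gamma'$, so $\|Qz_k\|\le C\epsilon$ for $0\le k<L$. Using the first inequality in (3) $L$ times gives $\|z_L\|\le C\epsilon^{1-(1-\alpha)^L}$.

The same inequality for $A'$, applied to $\psi'$, gives $\|Q'\psi'\|\ge c$. Therefore, for small $\epsilon$,
$$\|QA^{*L}\psi'\|\ge(\rho')^L\|Q'\psi'\|-C\epsilon\ge c .$$
So $\|A^{*L}\psi'\|\ge c$, and the adjoint form of (4) gives $|\rho-\rho'|\le C\|z_L\|$.

For the lower bound, take $m=L$ and $\beta=\rho_0=\rho_-$ in (8), and let $a$ be small. Compare zero feedback with $\delta=S_L/\kappa$. By (7), $\delta$ is a constant multiple of $a^{p^L-1}$, and $\delta\le S_1\le a$. By Lemma 5, both processes belong to $\mathcal P_\alpha$ for small $a$, and their roots differ by at least $c\delta$. We show that their autocovariances up to lag $L$ differ by $O(a\delta)$.

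By (18), $x_{t,j}=S_j(x_{t-j,0}+\zeta_{t,j})$, where
$$\zeta_{t,j}=\sum_{i=1}^j\frac{\sigma_i}{S_i}\eta_{t-j+i,i}$$
is the same for both processes. By (7), $\sum_{i=1}^j\sigma_i^2/S_i^2\le a/S_j$.

Substitution in (8) shows that $(x_{t,0})$ is an autoregression with lag polynomial
$$D(z)=1-\rho_0z-\delta z^L(z-\rho_0)$$
and input $\eta_{t,0}+\delta(\zeta_{t-1,L}-\rho_0\zeta_{t-1,L-1})$. This choice of $D$ is one step of the Levinson–Durbin recursion. For small $\delta$, the coefficients of $1/D$ have absolute sum at most $C$.

Write $x_{t,0}=y_t+v_t$ for the responses to the two parts of the input. Then $(y_t)$ is independent of $(v_t)$ and $(\zeta_{t,j})$, and for all $t$ and $u$,
$$\mathbb Ev_t^2\le C\delta^2a/S_L\le Ca\delta,\qquad|\mathbb Ev_t\zeta_{u,j}|\le Ca\delta/S_j .$$
It follows that the two values of $\mathbb Ex_{t+k,i}x_{t,j}$ differ by
$$S_iS_j\,\Delta(k-i+j)+O(a\delta),\qquad0\le i,j\le L,\tag{20}$$
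where $\Delta$ is the change in the autocovariance function of $(y_t)$.

On the unit circle,
$$\frac1{|D(z)|^2}=\frac1{|1-\rho_0z|^2}+2\delta\operatorname{Re}\frac{z^{L+1}}{(1-\rho_0z)^2}+O(\delta^2).$$
The middle term has no Fourier coefficients of order between $-L$ and $L$. Thus $\Delta(k)=O(\delta^2)$ for $|k|\le L$, and $\Delta(k)=O(\delta)$ for every $k$.

If $i=j=0$ and $0\le k\le L$, then (20) is $O(a\delta)$ because $\delta\le a$. For all other $i,j$ it is $O(a\delta)$ because $S_iS_j\le a$. Consequently
$$\max_{0\le k\le L}\|\Gamma(k)-\Gamma'(k)\|\le Ca^{p^L},\qquad|\rho-\rho'|\ge ca^{p^L-1}.$$
Choosing $a$ so that $Ca^{p^L}=\epsilon$ proves the lower bound. ∎

## References

Bathia, N., Yao, Q., Ziegelmann, F., 2010. Identifying the finite dimensionality of curve time series. *Annals of Statistics* 38, 3352–3386.

Bosq, D., 2000. *Linear Processes in Function Spaces*. Springer, New York.

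Cai, T.T., Yuan, M., 2011. Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Annals of Statistics* 39, 2330–2355.

Caponera, A., Panaretos, V.M., 2022. On the rate of convergence for the autocorrelation operator in functional autoregression. arXiv:2202.09287.

Chen, C., Guo, S., Qiao, X., 2022. Functional linear regression: Dependence and error contamination. *Journal of Business & Economic Statistics* 40, 444–457.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., Robins, J., 2018. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Christensen, T.M., 2017. Nonparametric stochastic discount factor decomposition. *Econometrica* 85, 1501–1536.

Hanke, M., Groetsch, C.W., 1998. Nonstationary iterated Tikhonov regularization. *Journal of Optimization Theory and Applications* 98, 37–53.

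Hu, B., Park, J.Y., Qian, J., 2025. Analysis of distributional dynamics for repeated cross-sectional and intra-period observations. arXiv:2505.15763.

Kostic, V.R., Lounici, K., Novelli, P., Pontil, M., 2023. Sharp spectral rates for Koopman operator learning. arXiv:2302.02004.

Mas, A., 2007. Weak convergence in the functional autoregressive model. *Journal of Multivariate Analysis* 98, 1231–1261.

Mas, A., Roche, A., 2026. Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

Parlett, B.N., 1974. The Rayleigh quotient iteration and some generalizations for nonnormal matrices. *Mathematics of Computation* 28, 679–693.

Seo, W.-K., 2026. Admissibility of linear time series models under cone constraints. arXiv:2611.32414.

Tsybakov, A.B., 2009. *Introduction to Nonparametric Estimation*. Springer, New York.

Yan, S., Yao, F., 2026. Functional linear regression from sparse to dense designs: A pooling-ridge method and minimax optimality. arXiv:2608.25468.
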